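# A direct proof of the sequential solution for anisotropic total variation denoising with uniform interval constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of a theorem of Xu and Noo on weighted least-squares denoising with the anisotropic total variation (TV) penalty. The theorem says that when all pixels are constrained to one common interval, thresholding the unconstrained minimizer yields the constrained minimizer. Our proof takes the part of the image that thresholding removes, adds it to an arbitrary feasible image, and compares objective values. It needs only the expansion of a square and the triangle inequality, with no subdifferentials, multipliers or duality. Two more lines cover the fused lasso signal approximator, without the original requirement that the interval contain zero.

**Keywords:** denoising; total variation; fused lasso; interval constraints; thresholding; convex optimization

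## 1. Introduction

Total variation (TV) penalties suppress image noise while retaining edges. They are often combined with bounds on the pixel values, such as the non-negativity of attenuation coefficients in x-ray CT. An inexpensive way to enforce the bounds is to denoise without them and threshold afterwards.

Xu and Noo [1] proved that this procedure is exact for weighted least-squares denoising with anisotropic TV, provided that every pixel has the same interval $[l,u]$. They proved the same for the fused lasso when $0\in[l,u]$. Their argument constructs multipliers that satisfy the nonsmooth Karush-Kuhn-Tucker (KKT) conditions. Related results have been obtained by decomposing proximal maps [2–4] and by studying level sets and submodular functions [5–7].

In this work we compare objective values directly. Thresholding removes a remainder $r$ from the unconstrained minimizer. We show that if a feasible image $z$ were better than the thresholded image, then $z+r$ would be better than the unconstrained minimizer, which is impossible.

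Sec. 2 contains the proof for TV denoising, and Sec. 3 extends it to the fused lasso. Neither proof relies on a cited result. We compare with earlier arguments in Sec. 4 and conclude in Sec. 5. The Appendix gives counterexamples for isotropic TV and for a data term that couples the pixels.

## 2. TV-penalized denoising with a common interval constraint

Consider the objective function $\Theta_1=Q+T$ on $\mathbb R^N$, where

$$
Q(x)=\sum_{i=1}^N\frac{w_i}{2}(x_i-y_i)^2,\qquad T(x)=\sum_{i=1}^N\sum_{j\in N_i}\beta_{ij}|x_i-x_j|. \tag{1}
$$

The data $y_i$, the neighbor sets $N_i$, and the weights $w_i>0$ and $\beta_{ij}\ge0$ are arbitrary. Given $-\infty\le l<u\le\infty$, the feasible set is $C=\{z\in\mathbb R^N: l\le z_i\le u\ \text{for all } i\}$. Being continuous, coercive and strictly convex, $\Theta_1$ has exactly one minimizer $\tilde x^*$ on $\mathbb R^N$ and exactly one minimizer $x^*$ on $C$. We prove that

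$$
x_i^*=\operatorname{median}\{\tilde x_i^*,l,u\},\qquad i=1,\dots,N. \tag{2}
$$

Split any image $x$ into its thresholded version and a remainder:

$$
x=\hat x+r,\qquad \hat x_i=\operatorname{median}\{x_i,l,u\},\qquad r_i=\max\{x_i-u,0\}+\min\{x_i-l,0\}.
$$

It suffices to show that $F=\Theta_1$ satisfies

$$
F(\hat x)-F(z)\ \le\ F(x)-F(z+r)\qquad\text{for all } z\in C. \tag{3}
$$

Indeed, for $x=\tilde x^*$ the right side is at most zero, so the feasible image $\hat x$ minimizes $\Theta_1$ on $C$. Since (3) is additive in $F$, we check it for $Q$ and $T$ separately.

*The data term.* For $F=Q$, expanding the squares shows that the right side of (3) minus the left side equals

$$
\sum_i w_i\,r_i\,(\hat x_i-z_i). \tag{4}
$$

Every summand is non-negative, because $r_i>0$ forces $\hat x_i=u\ge z_i$, and $r_i<0$ forces $\hat x_i=l\le z_i$.

*The TV term.* If $x_i\ge x_j$, the formulas for $\hat x$ and $r$ give $\hat x_i\ge\hat x_j$ and $r_i\ge r_j$. Hence $|x_i-x_j|=|\hat x_i-\hat x_j|+|r_i-r_j|$ for every pair $i,j$. This identity and the triangle inequality give, respectively,

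$$
T(x)=T(\hat x)+T(r),\qquad T(z+r)\le T(z)+T(r). \tag{5}
$$

Subtracting the second relation from the first gives (3) for $F=T$. This proves (2). ∎

## 3. Fused lasso denoising with a common interval constraint

We now add a sparsity penalty with weight $\eta\ge0$:

$$
\Theta_2(x)=\Theta_1(x)+\eta\sum_i|x_i|. \tag{6}
$$

As before, the minimizers on $\mathbb R^N$ and on $C$ exist and are unique. We claim that they are related by (2), whether or not $[l,u]$ contains zero. Only the added term remains to be checked in (3).

Because $z_i\in[l,u]$, the number $\hat x_i$ lies between $x_i$ and $z_i$. Write $\hat x_i=\theta x_i+(1-\theta)z_i$ with $\theta\in[0,1]$, so that $z_i+r_i=(1-\theta)x_i+\theta z_i$. Applying any convex function $f:\mathbb R\to\mathbb R$ to these two combinations and adding, we obtain

$$
f(\hat x_i)+f(z_i+r_i)\le f(x_i)+f(z_i). \tag{7}
$$

Taking $f(t)=\eta|t|$ and summing over $i$ gives (3) for the added term, which proves the claim. ∎

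Note that (7) also applies to $f(t)=w_i(t-y_i)^2/2$, so it can replace (4). Both problems are therefore settled by (5) and (7) alone. More generally, (3) holds for $F(x)=T(x)+\sum_i f_i(x_i)$ with any convex functions $f_i:\mathbb R\to\mathbb R$.

## 4. Discussion

The closest earlier work is [1]. Its proof has four steps:

1. Apply the subdifferential sum rule to obtain a subgradient for each penalty term at $\tilde x^*$.
2. Express thresholding as a second optimization problem, with two families of multipliers.
3. Show that the subgradients remain valid after thresholding.
4. Rescale and combine the two systems to obtain the KKT conditions of the constrained problem.

The shortest earlier route that we know is through Yu's criterion [2]; see also [4, Proposition 2.13]. For closed proper convex functions $f,g$ whose domains intersect, it states that $\operatorname{prox}_{f+g}=\operatorname{prox}_f\circ\operatorname{prox}_g$ if $\partial g(x)\subseteq\partial g(\operatorname{prox}_f x)$ for all $x$. The criterion packages steps 2 and 4. A complete proof along this route must still establish the criterion from the subdifferential characterization of proximal maps, verify the inclusion for the penalty, and absorb unequal weights into the inner product.

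Our proof shares with these arguments the observation that thresholding preserves the order of pixel values. We use in addition that the remainder preserves this order. With the competitor $z+r$, this fact gives the theorem from the definition of a minimizer, so no optimality condition has to be derived or transferred. The condition $0\in[l,u]$ disappears for the same reason: in [1] it serves to transfer the subgradients of $|x_i|$.

The individual ingredients are classical. The identity in (5) is an instance of comonotone additivity [8], and it also follows from the coarea formula. The sign of (4) is the usual projection inequality, and (7) is the two-point majorization inequality [9]. In form, (3) resembles the exchange and translation inequalities of discrete convex analysis [10]. Our contribution is the comparison with $z+r$, which we have not seen used for this theorem.

We make no priority claim for the extensions in Sec. 3. Pustelnik and Condat [3] give composition formulas for TV-type penalties combined with a pixelwise convex function. Pixelwise convex terms can also be handled by reducing the problem to a nested family of minimum cut or submodular problems [5], [6, Chapter 8]. In that setting, Kumar, Bach and Pock [7] solve the problem with equal weights and a symmetric interval by constructing a primal-dual pair.

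The direct comparison also covers inexact solvers, because (3) holds for every $x$. For $F=\Theta_1$ or $F=\Theta_2$, choosing $z$ to be the constrained minimizer gives

$$
F(\hat x)-\min_C F\ \le\ F(x)-\min_{\mathbb R^N}F. \tag{8}
$$

If an unconstrained solver stops within $\delta$ of its optimal value, its thresholded output is therefore within $\delta$ of the constrained optimal value.

## 5. Conclusions

We have derived both sequential solutions of Xu and Noo from the single inequality (3). The proof applies to anisotropic TV with arbitrary neighbor sets, positive data weights, non-negative penalty weights, and any one-sided or two-sided interval shared by all pixels. The interval need not contain zero.

Counterexamples in [1] show that the conclusion can fail for pixel-dependent intervals and for the Huber penalty. That paper leaves open the cases of isotropic TV and of general reconstruction problems. The examples below show that it can fail there too, with isotropic TV taken in its usual forward-difference form.

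## Appendix

### Examples

Both examples use the constraint $x_i\ge0$ for all $i$. Each objective is strictly convex and is differentiable at the stated point $\tilde x^*$, so a vanishing gradient identifies that point as the unconstrained minimizer.

**Example (i): isotropic TV.** Take a $2\times2$ image with rows $(x_1,x_2)$ and $(x_3,x_4)$, and set differences across the boundary to zero. With $y=(-10,-2,0,12)$, consider

$$
\frac12\sum_{i=1}^4(x_i-y_i)^2+5\left(\sqrt{(x_2-x_1)^2+(x_3-x_1)^2}+|x_4-x_2|+|x_4-x_3|\right).
$$

At $\tilde x^*=(-3,0,1,2)$, the data term has gradient $(7,2,1,-10)$ and the penalty has gradient $(-7,-2,-1,10)$. The thresholded image $(0,0,1,2)$ has objective value $122.5$. It is not optimal, since the feasible image $(0,0,0,2)$ has value $122$.

**Example (ii): a coupled data term.** Consider the two-pixel reconstruction objective

$$
\frac12(x_1+3)^2+\frac12(x_1+x_2-1)^2+|x_2-x_1|.
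$$

At $\tilde x^*=(-1,1)$, the data term has gradient $(1,-1)$ and the penalty has gradient $(-1,1)$. The thresholded image $(0,1)$ has value $5.5$, whereas the feasible image $(0,0)$ has value $5$.
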